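\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{Optimal 3D Road Alignment: A Short Proof that Grid Minimizers Converge in Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Abbasov and Gorbunova approximate the cheapest road between two points of a terrain by the cheapest broken line on a grid with steps $\tau$ and $\Delta$. Their main theorem gives convergence in cost when $\Delta=\gamma\tau^{1+\varepsilon}$ and $\tau\to0$. We prove it in a few lines from the mean value theorem and uniform continuity. As in the original proof, the grid must cover the optimal trajectory, which is automatic for a uniform grid on a rectangular region. The other hypotheses are weakened: it suffices that the unit costs be continuous, that the terrain and the optimal trajectory be continuously differentiable, and that $\Delta/\tau\to0$. Separately, we show that the recursion originally proposed for computing the grid minimizer can fail when delivery costs are present, and we give one that converges under the same hypotheses.
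\end{abstract}

\subsection*{Keywords}
3D road alignment; calculus of variations; dynamic programming; convergence analysis

\subsection*{MSC}
49M25, 65K10, 90C39

\section{Introduction}

The cost of building a road depends on the ground it crosses and on the distance over which materials are hauled. A common way to choose a route is to lay a grid over the terrain and search the resulting graph, for example by Dijkstra's algorithm \cite{Dijkstra}. One then needs to know how to refine the grid so that the cost found approaches the true optimum.

Abbasov and Sharlay \cite{AS21,AS23} studied a planar variational model in which materials travel along the finished part of the road. Abbasov and Gorbunova \cite{AG} extended it to uneven terrain and applied a grid scheme of the kind developed by Bellman \cite{Bellman} and Moiseev \cite{Moiseev}. Their main result \cite[Theorem 1]{AG} is that the scheme converges if the steps in $x$ and $y$ satisfy $\Delta=\gamma\tau^{1+\varepsilon}$ with $\gamma,\varepsilon>0$. The proof replaces the functional by a double Riemann sum, expands every factor in the nodal values, and bounds the resulting products. The printed bound \cite[(24)]{AG} contains a term $\Delta^2/\tau^3$, which tends to zero only for $\varepsilon>1/2$.

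The proof given here needs no quadrature, no expansion and no derivative of the integrand, and it works for every $\varepsilon>0$. Moving the vertices of an inscribed broken line to the grid changes its slopes by at most $2\Delta/\tau$. Hence the integrand converges uniformly, and so the cost converges.

The ingredients are classical. Comparing the discrete minimizer with an approximant of the solution is the usual justification of the Ritz method \cite[Ch.~8]{GF}, and it is also Lemma 1 of \cite{AG}. The closest related work that we know is by Bornd\"orfer, Danecker and Weiser on flight planning. They estimate the slopes of a rounded path of bounded curvature in the same way \cite[Theorem 3]{BDW}, and then bound the second variation of their functional to obtain a quadratic rate. Our observation is that the theorem of \cite{AG}, including its nonlocal delivery term, needs only the slope estimate.

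We read the theorem as its proof in \cite{AG} does: the approximations are the minimizers of the cost on the grids, and they converge in the sense of the cost functional. The distinction matters. The link weights printed in \cite{AG} need not produce these minimizers, and the statement is false for the lines they do produce. Uniform convergence can also fail, even if the solution is unique. We give counterexamples and correct replacements for both statements. The proof of the main theorem does not use them.

Sections \ref{sec:problem} and \ref{sec:scheme} describe the problem and the scheme. Section \ref{sec:conv} contains the proof. The corrected recursion is in Section \ref{sec:mod} and the counterexamples are in Section \ref{sec:ex}.

\section{Problem statement}\label{sec:problem}

Let $\Omega\subset\mathbb{R}^2$ be closed and bounded. The terrain is the graph of a function $\varphi$, and $\alpha$ and $\beta$ are the unit costs of delivery and construction. Throughout, $\varphi$ is continuously differentiable and $\alpha$, $\beta$ are continuous on $\Omega$.

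A \emph{trajectory} is a continuous, piecewise $C^1$ function $y$ on $[0,l]$ with graph in $\Omega$ and with $y(0)=0$, $y(l)=y_l$. Put
\[
\Phi(x,y,p)=\sqrt{1+p^2+\bigl(\varphi_x(x,y)+\varphi_y(x,y)p\bigr)^2},\qquad
s(x;y)=\int_0^x\Phi\bigl(\xi,y(\xi),y'(\xi)\bigr)\,d\xi .
\]
Thus $s(x;y)$ is the length of the road over $[0,x]$. The cost functional of \cite{AG} is
\begin{equation}\label{eq:J}
J(y)=\int_0^l\Bigl(\alpha\bigl(x,y(x)\bigr)\,s(x;y)+\beta\bigl(x,y(x)\bigr)\Bigr)\,\Phi\bigl(x,y(x),y'(x)\bigr)\,dx .
\end{equation}
A \emph{solution} is a trajectory $y^*$ of least cost. In particular, no broken line is cheaper than $y^*$, as in \cite[(13)]{AG}. The existence of a smooth solution is a hypothesis both of \cite[Theorem 1]{AG} and of our theorem.

\section{Dynamic programming scheme}\label{sec:scheme}

Let $\tau=l/n$ and $x_i=i\tau$. A grid $Q$ with steps $\tau$ and $\Delta$ has finitely many nodes, spaced $\Delta$ apart, on each line $x=x_i$ with $0<i<n$, together with the end nodes $(0,0)$ and $(l,y_l)$. A \emph{link} is a segment in $\Omega$ joining nodes on neighbouring lines. A \emph{broken line on $Q$} is a trajectory made of links. The scheme solves the finite problem
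\begin{equation}\label{eq:grid}
\min\{J(y)\mid y\text{ is a broken line on }Q\}.
\end{equation}
A minimizer of \eqref{eq:grid} is the declared output of \cite[Algorithm 1]{AG}. If $\alpha=0$, the cost is a sum over links and Bellman's recursion finds a minimizer. For general $\alpha$, the recursion of Section \ref{sec:mod} does so.

Let $\bar y$ be the piecewise linear function whose $i$-th vertex is a node on $x=x_i$ nearest to $(x_i,y^*(x_i))$. We say that $Q$ \emph{covers} $y^*$ if the graph of $\bar y$ lies in $\Omega$ and
\begin{equation}\label{eq:cover}
|\bar y(x_i)-y^*(x_i)|\le\Delta,\qquad i=0,\dots,n.
\end{equation}
Both properties are used in \cite{AG}: the first in (13), and the second just before (24). They are automatic for a uniform grid on a rectangle $\Omega$, and more generally if $\Omega$ is convex and the nodes fill its vertical sections. For arbitrary $\Omega$ they hold on all sufficiently fine uniform grids filling $\Omega$, provided the graph of $y^*$ lies in the interior. Some such convention is unavoidable: if $\Omega$ is an arc of a parabola, it contains no broken line at all.

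\section{Convergence of the scheme}\label{sec:conv}

Let $Q_k$ be grids with steps $\tau_k\to0$ and $\Delta_k$, and let $z_k$ be any minimizer of \eqref{eq:grid} on $Q_k$. In \cite[Theorem 1]{AG} it is assumed that $\alpha,\beta\in C^1$ and $\varphi,y^*\in C^2$. We need one derivative fewer of each.

\begin{theorem}\label{th:main}
Let $\Omega$ be closed and bounded, let $\alpha,\beta\in C(\Omega)$ and $\varphi\in C^1(\Omega)$, and let $y^*\in C^1[0,l]$ be a solution covered by the grids $Q_k$. If $\tau_k\to0$ and $\Delta_k/\tau_k\to0$, then
\[
\lim_{k\to\infty}J(z_k)=J(y^*).
\]
In particular, this holds for $\Delta_k=\gamma\tau_k^{1+\varepsilon}$ with any $\gamma,\varepsilon>0$.
\end{theorem}

\begin{proof}
Let $\bar y_k$ be the broken line through the nodes of $Q_k$ nearest to $y^*$, and let $\omega$ be the modulus of continuity of ${y^*}'$. By \eqref{eq:cover}, the slope of $\bar y_k$ on $(x_i,x_{i+1})$ is within $2\Delta_k/\tau_k$ of the slope of the chord of $y^*$. By the mean value theorem, the latter is a value of ${y^*}'$ on the same interval. Hence, away from the points $x_i$,
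\[
|\bar y_k'-{y^*}'|\le r_k:=\omega(\tau_k)+2\Delta_k/\tau_k\longrightarrow0,
\]
and integration from $0$ gives $|\bar y_k-y^*|\le l\,r_k$.

So the points $(x,\bar y_k,\bar y_k')$ converge uniformly to $(x,y^*,{y^*}')$ within a compact set $\Omega\times[-M,M]$, on which $\alpha$, $\beta$ and $\Phi$ are bounded and uniformly continuous. The values of these three functions along $\bar y_k$ therefore converge uniformly to their values along $y^*$. The same holds for $s$, which is the integral of $\Phi$. Thus the integrand in \eqref{eq:J} converges uniformly, and
\[
J(y^*)\le J(z_k)\le J(\bar y_k)\longrightarrow J(y^*),
\]
where the two inequalities express the optimality of $y^*$ and of $z_k$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper concerns its scope.

\begin{remark}
Suppose that $\alpha$, $\beta$, $\varphi_x$, $\varphi_y$ and ${y^*}'$ are Lipschitz, as they are in the setting of \cite{AG}. Then every difference in the proof is $O(r_k)$, so
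\[
0\le J(z_k)-J(y^*)=O(\tau_k+\Delta_k/\tau_k).
\]
\end{remark}

\begin{remark}
One cannot allow $\varepsilon=0$. Take $\Omega=[0,1]^2$, $l=y_l=1$, $\varphi=\alpha=0$, $\beta=1$ and $\Delta=2\tau$ with $n$ even. On the uniform grid every slope $p$ is an even integer, so $\sqrt{1+p^2}\ge1+\frac{\sqrt5-1}{2}\,p$ by convexity. Integration gives $J(z_k)\ge\frac{1+\sqrt5}{2}>\sqrt2=J(y^*)$.
\end{remark}

Lemma 2 of \cite{AG} adds that $z_k\to y^*$ uniformly if the solution is unique. Example \ref{ex:uniform} shows that this needs a further assumption, because broken lines can approach a curve with a piece parallel to the $y$-axis. To take such curves into account, call a \emph{route} any rectifiable curve on the terrain over $\Omega$ that joins the two endpoints and along which $x$ does not decrease. Its cost is $\int(\alpha s+\beta)\,ds$, where $s$ is arc length. For trajectories this agrees with \eqref{eq:J}.

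\begin{corollary}\label{cor:uniform}
In addition to the hypotheses of Theorem \ref{th:main}, let $\alpha\ge0$ and $\beta>0$ on $\Omega$. Suppose that every route of cost at most $J(y^*)$ lies over the graph of $y^*$. Then $z_k\to y^*$ uniformly.
\end{corollary}

\begin{proof}
We use the standard compactness argument for curves. The length $L_k$ of the road defined by $z_k$ is at most $J(z_k)/\min\beta$, so these lengths are bounded. Let $c_k\colon[0,1]\to\mathbb{R}^3$ traverse that road with constant speed $L_k$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $L_k\to L$ and $c_k\to c$ uniformly. The limit $c$ is a route with speed at most $L$, so its cost is at most
\[
\int_0^1\bigl(\alpha(c(t))Lt+\beta(c(t))\bigr)L\,dt=\lim J(z_k)=J(y^*).
\]
Hence the continuous function $g=y-y^*(x)$ vanishes on $c$. Therefore $\max|z_k-y^*|=\max|g\circ c_k|\to0$ along the further subsequence, and so along the whole sequence.
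\end{proof}

\section{Modification of the recursion}\label{sec:mod}

Let $p$ be a chain of links starting at the origin, with road length $s(p)$ and cost $d(p)$. By \eqref{eq:J}, appending a link $e$ gives
\begin{equation}\label{eq:update}
s(pe)=s(p)+\lambda_e,\qquad d(pe)=d(p)+a_e\,s(p)+b_e.
\end{equation}
Here $\lambda_e$ is the length of the road over $e$, $a_e=\int_e\alpha\,ds$, and $b_e$ is the cost of $e$ as a separate road. The cost of a continuation thus depends on $s(p)$ as well as on the current node, so we make the length part of the state. To limit the number of states we round it, a device familiar from approximation schemes for knapsack and constrained shortest path problems \cite{IK,Hassin}.

Fix $\delta\ge0$. Put two chains in the same \emph{class} if they end at the same node and have the same value of $\lfloor s/\delta\rfloor$ (the same value of $s$, if $\delta=0$).

\begin{algo}\label{alg}
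Let $S_0$ consist of the empty chain at the origin. For $i=1,\dots,n$, extend each chain of $S_{i-1}$ by each possible link, using \eqref{eq:update}, and form $S_i$ by keeping one cheapest extension from each class. Return a cheapest chain $\hat z$ of $S_n$.
\end{algo}

\begin{lemma}\label{lem}
For every broken line $y$ on $Q$,
\[
J(\hat z)\le J(y)+n\delta\,s(l;y)\max_\Omega|\alpha|.
\]
In particular, for $\delta=0$ the output $\hat z$ is a minimizer of \eqref{eq:grid}.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_n$ be the links of $y$ and put $q_i=e_1\cdots e_i$. Starting from the empty chain $p_0=q_0$, let $p_i\in S_i$ be the chain kept from the class of $p_{i-1}e_i$. Each such replacement changes the length by at most $\delta$, so $|s(p_i)-s(q_i)|\le i\delta$. It does not raise the cost, so by \eqref{eq:update}
\[
d(p_i)-d(q_i)\le d(p_{i-1})-d(q_{i-1})+n\delta\,|a_{e_i}|.
\]
Sum over $i$, and use $J(\hat z)\le d(p_n)$ and $\sum_i|a_{e_i}|\le s(l;y)\max_\Omega|\alpha|$.
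\end{proof}

\begin{theorem}\label{th:alg}
Under the hypotheses of Theorem \ref{th:main}, let $\hat z_k$ be the output of Algorithm \ref{alg} on $Q_k$ with $0\le\delta\le\Delta_k$. Then $J(\hat z_k)\to J(y^*)$.
\end{theorem}

\begin{proof}
We have $J(\hat z_k)\ge J(y^*)$. For the upper bound, apply Lemma \ref{lem} to $\bar y_k$. The proof of Theorem \ref{th:main} shows that $J(\bar y_k)\to J(y^*)$ and that $s(l;\bar y_k)$ is bounded, while $n\delta\le l\Delta_k/\tau_k\to0$.
\end{proof}

Suppose that each line $x=x_i$ carries at most $N$ nodes. The lengths $\lambda_e$ are bounded independently of the grid, so for $0<\delta\le1$ there are $O(n/\delta)$ classes per node. The algorithm then evaluates \eqref{eq:update} $O(n^2N^2/\delta)$ times. For $\delta=\Delta=\gamma\tau^{1+\varepsilon}$ this is polynomial in $1/\tau$, although it exceeds the count $O(nN^2)$ in \cite{AG}. We claim no polynomial bound for $\delta=0$.

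\section{Examples}\label{sec:ex}

In all three examples $\varphi=0$, the data and the solution are smooth, and $\Omega$ is a rectangle with uniform grids $\tau_k=1/k$, $\Delta_k=\tau_k^2$. Theorems \ref{th:main} and \ref{th:alg} therefore apply. The examples show that three other readings of \cite[Theorem 1]{AG} are false.

\begin{example}[The printed link weights]\label{ex:weights}
Formula (3) of \cite{AG} computes the length already built from the slope of the current link alone. Let $\Omega=[0,1]^2$, $l=y_l=1$, $\alpha=1$ and $\beta=0$. Then $J$ is half the squared length, so $y^*(x)=x$. The printed weights instead add up to
\[
\tilde J(y)=\int_0^1x\,\bigl(1+y'(x)^2\bigr)\,dx,
\]
and Bellman's recursion with these weights returns a grid minimizer $\tilde z_k$ of $\tilde J$. For $w=(3x-x^2)/2$ we have $\tilde J(w)=7/8$. Rounding $w$ to the grid, as in the proof of Theorem \ref{th:main}, gives $\limsup\tilde J(\tilde z_k)\le7/8$.

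Suppose that $J(\tilde z_k)\to J(y^*)$. Then the lengths tend to $\sqrt2$, that is, $\int_0^1f(\tilde z_k')\,dx\to0$ for $f(p)=\sqrt{1+p^2}-(1+p)/\sqrt2$. The function $f$ is convex, nonnegative and zero only at $p=1$. So $\tilde z_k'\to1$ almost everywhere along a subsequence. Along it, Fatou's lemma gives $\liminf\tilde J(\tilde z_k)\ge\int_0^12x\,dx=1$, a contradiction.
\end{example}

\begin{example}[One chain per node]\label{ex:label}
Consider the recursion that uses the correct update \eqref{eq:update} but stores only one cheapest chain at each node. Let $\Omega=[0,70]\times[0,1]$, $l=70$, $y_l=0$, $\alpha=1$ and $\beta=b(x)(1-y^2)$. Here $b\ge0$ is smooth, vanishes outside $[1,2]$ and has integral $7$. A trajectory with $\max_{[1,2]}y=h$ has length at least $68+\sqrt{4+h^2}\ge70+h^2/5$. Hence
\begin{equation}\label{eq:gap}
J(y)\ge\tfrac12\cdot70^2+14h^2+7(1-h^2)=J(0)+7h^2,
\end{equation}
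and $y^*=0$ is a solution.

Any node $(3,\eta)$ is reached by the chain $q$ with nodal values $\min(x,1)$ on $[0,2]$ and $\max(3-x,\eta)$ on $[2,3]$. Its length is less than $4$, and $\beta=0$ along it. Let $q_i$ consist of its first $i$ links, and let $p_i$ be the chain stored at the end of $q_i$. By induction, $d(p_i)\le s(q_i)^2/2$. Indeed, this bound and $d(p_i)\ge s(p_i)^2/2$ give $s(p_i)\le s(q_i)$, so the next link of $q$ costs no more after $p_i$ than after $q_i$.

Thus the part of the output over $[0,3]$ costs less than $8$. It also costs at least $9/2+7(1-h^2)$, so $7h^2>7/2$. By \eqref{eq:gap}, the output costs more than $J(y^*)+7/2$ for every $k$.
\end{example}

\begin{example}[Uniqueness without uniform convergence]\label{ex:uniform}
Let $\Omega=[0,1]^2$, $l=y_l=1$, $\alpha=0$ and $\beta=(1-x)^5\,y\,(y-x^2)^2$. A trajectory has zero cost exactly when $y(x)/x^2\in\{0,1\}$ on $(0,1)$. By continuity, $y^*(x)=x^2$ is the unique solution.

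The broken line that follows $y=0$ until its last link costs at most $\sqrt2\,\tau^5$. Now consider a broken line within $1/8$ of $y^*$. Along it, $\beta\ge2^{-13}(y-x^2)^2$ for $x\in[1/2,3/4]$. For a linear function $y$, the integral of $(y-x^2)^2$ over an interval of length $\tau$ is at least $\tau^5/180$. Summing over the links in $[1/2,3/4]$, we see that for small $\tau$ the cost is at least a fixed positive multiple of $\tau^4$. Hence $\max|z_k-y^*|>1/8$ for all large $k$.
\end{example}

\section{Conclusion}

On grids that cover a $C^1$ solution, the minimizers converge in cost as soon as $\tau\to0$ and $\Delta/\tau\to0$, because rounding to the grid then preserves slopes in the limit. This proves the convergence theorem of \cite{AG} for grid minimizers, with only continuous unit costs and a $C^1$ terrain. The same ratio $\Delta/\tau$ controls the error made by rounding the accumulated length, which yields a convergent recursion when delivery costs are present.

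\end{document}
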